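# Restless Bandits with Unobserved States Have Worst-Prior Regret √T·(log T)^Θ(S²)

Claude

*Autonomous unpublished manuscript*

## Abstract

We study restless bandits in which each arm is a hidden Markov chain with $S$ states, transitions do not depend on actions, and all transition and reward probabilities are bounded below. Jiang et al. (2023) state a Bayesian regret bound of order $\sqrt{T\log T}$ for this model. We show that no learner achieves this rate for every prior. For each sufficiently large fixed $S$, we construct one prior on two-armed instances with binary rewards under which every learner has regret at least $\sqrt T(\log T)^{cS^2}$ for all large $T$, where $c>0$ is absolute. Conversely, for binary rewards and any prior, Thompson sampling with an exact posterior and exact finite-horizon planning has regret $O(\sqrt T(\log T)^{2S^2+4S+1})$. The order of the exponent is therefore tight. Our main tool makes an arm that ignores the learner's actions behave, on suitable histories, like an automaton that reads them. The same tool shows that it is undecidable whether always pulling a given arm is optimal.

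## 1 Introduction

In a restless bandit with unobserved states, $N$ independent hidden Markov chains evolve whether or not they are pulled. The learner pulls one arm per round and sees only its reward. It competes with an oracle that knows the parameters but not the states.

Jiang et al. (2023) propose the algorithm TSEETC for this problem. Their Theorem 1 states that its Bayesian regret is $O(\sqrt{T\log T})$ when all transition and reward probabilities are positive. This would leave a factor of only $\sqrt{\log T}$ above the classical lower bound, so hiding the states would cost almost nothing.

There is a good reason to expect this. Hard partially observable control problems usually contain a combination lock, in which one secret action sequence steers the system to a reward. A restless arm cannot be steered. Moreover, a learner that pulls an arm in every round sees everything that any other policy could see of it.

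We show that a lock can nevertheless be built into a restless arm with a fixed number of states and a constant mixing time. Our contributions are as follows.

**Lower bound.** For all large fixed $S$, a single, specially constructed prior forces regret $\sqrt T(\log T)^{\Omega(S^2)}$ as $T\to\infty$. It uses two arms and binary rewards. Hence the $\sqrt{T\log T}$ bound fails for general priors, whatever the algorithm and even if its constant depends on the prior.

**Upper bound.** Under the same positivity assumptions, Thompson sampling has regret $\sqrt T(\log T)^{O(S^2)}$ for every prior and every fixed finite reward set. No rank or identifiability condition is needed. The algorithm is not computationally efficient.

**Simulation of control.** We embed any weighted automaton, driven by the learner's actions, in an uncontrolled arm with only a constant-factor increase in size. As a consequence, exact average-reward optimality of a constant policy is undecidable in this model.

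## 2 Related Work

**Upper bounds.** Ortner et al. (2012) obtain $\tilde O(\sqrt T)$ regret when pulling an arm reveals its state. With hidden states, Zhou et al. (2021) and Jahromi et al. (2022) obtain $\tilde O(T^{2/3})$ under rank or concentration assumptions. Russo et al. (2025) obtain $\tilde O(\sqrt T)$ for a class of partially observable MDPs (POMDPs) with known observation models. Tang et al. (2023) analyze posterior sampling in episodic POMDPs, where the bound is in general exponential in the episode length.

**Lower bounds.** The best lower bound that we know for our model, as a function of $T$, is the classical $\Omega(\sqrt T)$. The POMDP locks of Krishnamurthy et al. (2016) and Chen et al. (2023) use action-dependent transitions, and their state spaces grow with the length of the lock. Hira et al. (2026) prove lower bounds for a different bandit model with non-observable states and constrained decision epochs. Madani et al. (2003) prove undecidability of planning in POMDPs with controlled transitions.

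**Tools.** We describe arms by observable operators (Jaeger, 2000) and realize them through an invariant polyhedral cone, a classical method surveyed by Vidyasagar (2011). The upper bound combines the posterior sampling argument of Russo and Van Roy (2014) and Ouyang et al. (2017) with the determinant potential of Abbasi-Yadkori et al. (2011). The new ingredients are the two-register construction of Section 4.2 and its use to run a long lock in a fixed number of states.

## 3 Problem Setting

Arm $i\in[N]$ has $S\ge2$ states, a known initial law $\nu^i$, a transition matrix $P^i$ and reward probabilities $R^i(r\mid s)$. Rewards lie in a known set $\mathcal R\subset[0,1]$ of size $K$. In round $t$ the learner pulls $a_t$ and observes $r_t\sim R^{a_t}(\cdot\mid s_t^{a_t})$. All arms then move independently. We write $\theta=(P^i,R^i)_{i\le N}$ and make the two assumptions of Jiang et al. (2023), whose statements we number as in the submission version.

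**Assumption 1.** Every transition probability is at least $\epsilon_1>0$.

**Assumption 2.** Every reward probability is at least $\epsilon_2>0$.

Let $J(\theta)$ be the optimal long-run average reward over policies that know $\theta$ and see only past actions and rewards. Given a known prior $Q$, the Bayesian regret is
$$R_T=\mathbb E_{\theta^*\sim Q}\,\mathbb E\Big[TJ(\theta^*)-\sum_{t=1}^Tr_t\Big].$$
Learners may randomize, know $T$, and use unlimited computation. Asymptotic notation refers to $T\to\infty$ with $N,S,K,\epsilon_1,\epsilon_2$ fixed.

## 4 The Hard Instance

Section 4.1 describes a convenient class of arms. Section 4.2 makes such an arm read the learner's actions, and Section 4.3 supplies the lock.

Row vectors carry the $\ell_1$ norm, column vectors the maximum norm, and matrices the largest absolute row sum. We fix
$$\rho=2^{-11},\qquad \lambda=4\rho,\qquad \eta=\rho^2,\qquad \mu=1/(2-\eta).$$
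Arm 2 always has uniform transitions and pays Bernoulli$(\mu)$ in every state. Only arm 1 is unknown.

### 4.1 Linear arms

The *record* $h_t$ of arm 1 has one symbol for each round before $t$. The symbol is $+$ for a pull with reward 1, $-$ for a pull with reward 0, and $\square$ for a round in which arm 1 is skipped.

A *linear arm* of dimension $d$ is given by rows $\kappa_\pm$, matrices $B_\pm$ and a column $\beta$, all of norm at most $\lambda$. Put
$$A_y=\frac12\begin{pmatrix}1&\kappa_y\\ y\beta&B_y\end{pmatrix}\quad(y=\pm),\qquad A_\square=A_++A_-.$$
A record $h$ has likelihood $(1,0)A_h(1,0)^\top$, where $A_h$ is the product along $h$. Write $(1,0)A_h$ as a multiple of $(1,u(h))$. Then $u(\emptyset)=0$ and
$$u(hy)=\frac{\kappa_y+u(h)B_y}{1+y\,u(h)\beta},\qquad u(h\square)=\frac12\sum_{y=\pm}\big(\kappa_y+u(h)B_y\big).\tag{1}$$
The next reward is 1 with probability $(1+\xi(h))/2$, where $\xi(h)=u(h)\beta$ is the *bias*. The next two lemmas are proved in Appendix D.

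**Lemma 1.** *If $S\ge4d$, a linear arm is the reward process of an $S$-state arm with $\epsilon_1=1/(4S)$ and $\epsilon_2=1/4$. Its initial law depends only on $S$, $d$ and $\kappa_\pm$. Rational data give a rational arm.*

**Lemma 2.** *(a) For all records $h',h$, we have $|\xi(h'h)-\xi(h)|\le48\eta\,2^{-8|h|}$.*

*(b) If two linear arms have the same $\kappa_\pm$, and their $B_\pm$ and $\beta$ differ by at most $\gamma$ in norm, then their biases differ by at most $\gamma$ on every record.*

### 4.2 An arm that reads the learner's actions

Equation (1) expresses the absence of control: the effect of a skip is the average of the effects of the two possible observations. The next lemma removes this constraint on a large set of records.

Call a record *regular* if it contains none of the adjacent pairs $+\square$, $--$ and $-+$. Thus the learner pulls after a success, skips after a failure, and has a free choice after a skip.

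**Lemma 3 (two registers).** *Let rows $\iota_\pm$, a matrix $D_\square$ and a column $\beta^\circ$ have dimension $d_0$ and norm at most $\rho$. Let $\|D_\pm\|\le2\rho$. Define $x(\emptyset)=0$ and*
$$x(hy)=\frac{\iota_y+x(h)D_y}{1+y\,x(h)\beta^\circ},\qquad x(h\square)=x(h)D_\square .$$
*There is a linear arm of dimension $2d_0$ with $\xi(h)=x(h)\beta^\circ$ for every regular $h$ that does not end in $-$. It also satisfies $\xi(-)=-\iota_+\beta^\circ$.*

No relation between $D_\square$ and $D_\pm$ is required.

*Proof.* Write $u=(x^+,x^-)$ and let $\beta=(\beta^\circ,0)$. Define $\kappa_\pm$ and $B_\pm$ by
$$\begin{aligned}\kappa_++uB_+&=\big(\iota_++x^+D_+,\ \ 2x^-D_\square-\iota_--x^+D_-\big),\\ \kappa_-+uB_-&=\big(2x^-D_\square-\iota_+-x^+D_+,\ \ \iota_-+x^+D_-\big).\end{aligned}$$
All norms are at most $4\rho=\lambda$. Averaging the two lines shows that a skip maps $u$ to $(x^-D_\square,x^-D_\square)$.

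We claim that on regular records $x^+=x(h)$ unless $h$ ends in $-$, and $x^-=x(h)$ unless $h$ ends in $+$. This holds for the empty record. A pull never follows $-$, so it finds $x^+$ correct, and its outcome $y$ writes $x(hy)$ into $x^y$. A skip never follows $+$, so it finds $x^-$ correct and writes $x(h\square)$ into both registers. This proves the claim by induction. Finally, $u(-)=(-\iota_+,\iota_-)$. ∎

The learner can now enter letters by timing its pulls. The *gap* of a pull is the number of skips since the previous pull. The first pull has no gap. In a regular record, gap 0 is forced after a success, and after a failure the learner chooses any positive gap.

We use gap 6 to start a word and gap 7 to query it. A regular record *spells* $w\in\{0,\dots,5\}^*$ if it ends in $-\square^7$ and its sequence of gaps ends with 6 followed by $w$.

An *automaton* of dimension $m$ consists of a row $\alpha$, matrices $W_0,\dots,W_5$ and a column $f$. Its value on $w$ is $\alpha W_wf$.

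**Proposition 1.** *Suppose all parts of an automaton have norm at most 1. There is a linear arm of dimension $18m+16$, with $\kappa_\pm$ depending only on $m$, such that $\xi(-)=-\eta$ and the following hold for regular $h$.*

1. *If $h$ ends in $+$, then $\xi(h)=\eta$.*
2. *If $h$ spells $w$, then $\xi(h)=\rho^{\tau(w)}\alpha W_wf$, where $\tau(w)=16+\sum_j(w_j+1)$.*
3. *If $h$ is empty or ends in $\square$, and spells no word, then $\xi(h)=0$.*

*Proof.* We apply Lemma 3 with $x=(\varphi,\psi_0,\dots,\psi_6,z^*,z^0,\dots,z^7)$. Here $\varphi$ and the $\psi_j$ are scalars and each $z$ lies in $\mathbb R^m$, so $d_0=9m+8$. Define the data as follows, with unmentioned output coordinates equal to zero.

- Let $x\beta^\circ=\rho\varphi+\rho z^7f$.
- Let $\iota_+$ have $\varphi=\rho$, and let $\iota_-$ have $\psi_0=\rho$.
- Let $D_\square$ write $\rho\psi_j$ into $\psi_{j+1}$ for $j<6$, and $\rho z^j$ into $z^{j+1}$ for $0\le j<7$.
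- Let $D_y=y\beta^\circ\iota_y+C_y$. The map $C_y$ writes
$$\rho\Big((1+y\eta)z^*W_0+\sum_{g=1}^5z^gW_g+\psi_6\alpha\Big)$$
into $z^*$ if $y=+$, and into $z^0$ if $y=-$.

The norm conditions hold, and a pull maps $x$ to $\iota_y+xC_y/(1+y\,x\beta^\circ)$.

After $+$, only $\varphi=\rho$ and $z^*$ can be nonzero. The bias is then $\eta$, and the factor $1+y\eta$ cancels the denominator. After $-\square^g$, only $\psi_g=\rho^{g+1}$ and $z^g$ can be nonzero, when these coordinates exist. The bias is then zero unless $g=7$, and $xC_y=0$ when $g\ge7$.

Thus a pull of gap 6 stores $\rho^8\alpha$. A pull of gap $g\le5$ multiplies the vector stored at the previous pull by $\rho^{g+1}W_g$. A pull of larger gap, or a first pull, stores zero. The last seven skips and the readout contribute $\rho^8$. The three assertions follow. ∎

### 4.3 The lock

Fix $s\ge7$. For each large integer $k$ we build a family for horizons $2^k\le T<2^{k+1}$. Let $n=\lceil k^{1/3}\rceil$. A *secret* is a matrix $\sigma\in[n]^{\mathbb Z_s\times\mathbb Z_s}$, so there are $M=n^{s^2}$ secrets.

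**The signal.** The first automaton acts on $(v,v')\in\mathbb R^s\times\mathbb R^s$. It starts at $(e_0,0)$ and outputs $v_0$.

| Letter | Name | Effect on $(v,v')$ |
|---|---|---|
| 0 | | none |
| 1 | R | shift both vectors cyclically, $e_i\mapsto e_{i+1}$ |
| 2 | L | $(v\sigma,\ (\sum_iv_i)\mathbf 1)$ |
| 3 | D | $(v-v',\ v')$ |
| 4 | K | $(v_0e_0,\ 0)$ |
| 5 | O | $(v'_0e_0,\ 0)$ |

These matrices have norm at most $2sn$. Denote the output by $\mathrm{sig}_\sigma(w)$.

For $0\le i,i'<s$ and $j\in[n]$, consider the block $\mathrm R^i\,\mathrm L\,\mathrm D^j\,\mathrm R^{s-i'}*$. It multiplies a state $(ae_0,0)$ by $\sigma_{ii'}-j$ if $*=\mathrm K$, and by 1 if $*=\mathrm O$. The *template* is the concatenation of all these blocks in a fixed order. Its length is $\ell=\Theta(n^2)$.

Let $w_\sigma$ be the template with O in the blocks $(i,i',\sigma_{ii'})$ and K elsewhere. Among the fillings with exactly $s^2$ letters O, the signal $\mathrm{sig}_\sigma$ vanishes on all but $w_\sigma$. On $w_\sigma$ it is a nonzero integer.

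**The number of zero gaps.** Entering the start letter and $\ell$ further letters triggers $\ell+1$ runs of successes. Each success inserts one letter 0. By Proposition 1, the run lengths are i.i.d. with mean $1/(1-\eta)\le2$, and their law does not depend on the automaton. By Markov's inequality, their total takes some value $\ell_0\le4\ell+4$ with probability at least $1/(8\ell+10)$. Fix this $\ell_0$.

Call a word *admissible* if it has $\ell_0$ zeros and its other letters fill the template with exactly $s^2$ letters O.

**The penalty.** Admissibility can be tested with three counters, all starting at zero. A nonzero letter $g$ replaces $c_1$ by $5c_1+\min(g,4)$. The counters $c_2$ and $c_3$ count the letters 5 and 0. Base-5 expansions with nonzero digits are unique, so a word is admissible exactly when the counters equal certain targets $c_i^*\le5^\ell$. Let
$$\mathrm{pen}(w)=\sum_{i=1}^3(c_i-c_i^*)^2 .$$
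This is zero on admissible words and at least 1 on all others. The updates of $(1,c_1,c_2,c_3)$ are linear with norm at most 6. Their tensor squares compute $\mathrm{pen}$ in dimension 16, with matrices of norm at most 36 and an output column of norm at most $F=3\cdot25^\ell$.

**The models.** Take the direct sum of the two automata. Divide the initial row by 2, the penalty matrices by 36, and the signal matrices by $72sn$. Scale the two output columns by $-1/F$ and $\gamma_\sigma/F$. If $|\gamma_\sigma|\le1$, Proposition 1 applies with $m=2s+16$. On a record spelling $w$, the bias is
$$\frac{\rho^{\tau(w)}}{2F\,36^{|w|}}\Big(-\mathrm{pen}(w)+\gamma_\sigma\frac{\mathrm{sig}_\sigma(w)}{(2sn)^{|w|}}\Big),\qquad\text{where }\frac{|\mathrm{sig}_\sigma(w)|}{(2sn)^{|w|}}\le1.\tag{2}$$

A record *opens* $\sigma$ if it spells an admissible word whose nonzero letters form $w_\sigma$. All admissible words have the same length and the same $\tau$, both $O(\ell)$. We can therefore choose $\gamma_\sigma$ so that (2) equals
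$$\delta=\ell^{-3}\sqrt{M/2^k}$$
on every record that opens $\sigma$. For large $k$ and $2^k\le T<2^{k+1}$,
$$\gamma:=\max_\sigma|\gamma_\sigma|\le\delta\,e^{O(\ell\ln n)}=2^{-k/2+o(k)}\le T^{-2/5}.\tag{3}$$

Let $\theta_\sigma$ be the resulting bandit, and let $\theta_0$ be obtained by setting the coefficient $\gamma_\sigma$ to zero. The reward law of $\theta_0$ does not depend on the secret, because the signal coordinates then affect neither the bias nor any other coordinate.

By Lemma 1, any $S\ge4(18m+16)=144s+1216$ suffices. The initial laws are the same for all $k$ and all these models.

**Lemma 4.** *For regular $h$ that is empty or ends in $\square$, put $\mathrm{cost}(h)=-\xi_0(h)$. Then $\mathrm{cost}(h)\in[0,1]$, and $h$ opens at most one secret. If it opens $\sigma$, then $\xi_0(h)=0$ and $\xi_\sigma(h)=\delta$. Otherwise $|\xi_\sigma(h)-\xi_0(h)|\le\gamma\,\mathrm{cost}(h)$. Moreover, $|\xi_\sigma-\xi_0|\le\gamma$ on all records, regular or not.*

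*Proof.* The assertions about regular records follow from Proposition 1, equation (2), and the values of $\mathrm{sig}_\sigma$ on admissible words. For the last assertion, represent $\theta_0$ using the secret $\sigma$. The two automata then differ only in $f$, by at most $\gamma$. So $\beta$ and $B_\pm$ differ by at most $\gamma$, and Lemma 2(b) applies. ∎

## 5 Performance Analysis

### 5.1 Regret bounds and discussion

**Theorem 1.** *Let $s\ge7$ and $S\ge144s+1216$ be integers. Take $N=2$, $\mathcal R=\{0,1\}$, $\epsilon_1=1/(4S)$ and $\epsilon_2=1/4$. There are initial laws, a prior $Q$ on models satisfying Assumptions 1 and 2, and a number $T_0$ such that every learner has*
$$R_T\ge\sqrt T\,(\ln T)^{s^2/6-6}\qquad\text{for all }T\ge T_0 .$$

For the upper bound, we use the following form of Thompson sampling. Divide time into episodes of length $H=\lceil\sqrt T\rceil$, the last possibly shorter. At the start of episode $k$, draw $\theta_k$ from the exact posterior given all past rewards. Compute the belief under $\theta_k$, and follow a $\theta_k$-optimal finite-horizon policy for the episode.

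**Theorem 2.** *Under Assumptions 1 and 2, for every prior, this algorithm has*
$$R_T\le C\sqrt T\,(\ln T)^{2S(S+K)+1}\qquad(T\ge2),$$
*where $C$ depends only on $N,S,K,\epsilon_1,\epsilon_2$.*

Thus, in the setting of Theorem 1, the optimal regret under the worst prior is $\sqrt T(\log T)^{\Theta(S^2)}$.

**Remark 1.** Already for $s=7$, Theorem 1 contradicts a $\sqrt{T\log T}$ bound for an arbitrary known prior, which is how Jiang et al. (2023, Section 3) pose the problem. The rate $\tilde O(\sqrt T)$ survives only if the hidden power of $\log T$ may grow quadratically with $S$.

**Remark 2.** Our prior has countable support. After halving $\epsilon_1$ and $\epsilon_2$, it can be replaced by a countable mixture of products of shifted Dirichlet laws (Appendix B.4). We make no claim about a single product Dirichlet prior, such as the one in Lemma 1 of Jiang et al. We have not optimized the constants or $T_0$.

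Jiang et al. also assume an oracle for exact average-reward planning. The embedding limits what can be decided about that planning problem.

**Corollary 1.** *Given a two-armed instance with binary rewards and positive rational transition and reward probabilities, it is undecidable whether always pulling arm 2 attains $J(\theta)$.*

This does not obstruct approximate planning or the finite-horizon planning in Theorem 2.

### 5.2 Proof sketch

The mean $\mu$ of arm 2 makes pulling and skipping exactly tie when the bias is zero after a skip. Every departure from a regular record costs a constant. Among regular records, a query of an inadmissible word costs far more than the information it gives is worth.

The learner is thus left with $M=(\log T)^{\Omega(S^2)}$ free programs, each of which tests one secret. As in an $M$-armed bandit, the regret is $\sqrt{MT}$, up to a fixed power of $\ell$. Appendix B gives the details.

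For Theorem 2, predictions depend essentially on the last $O(\log T)$ rounds. The likelihood of such a window is a polynomial of degree $O(\log T)$ in $S(S+K)$ variables. This makes prediction errors comparable to linear functions in dimension $(\log T)^{2S(S+K)}$. Appendix C gives the details.

## 6 Conclusion

Hidden states change the optimal regret even when the arms mix rapidly and cannot be controlled. The optimal power of $\log T$ has the order of the number of transition parameters. Its leading constant remains open, as does the optimal rate for small $S$, including the two-state case.

## References

Y. Abbasi-Yadkori, D. Pál, C. Szepesvári. Improved algorithms for linear stochastic bandits. NeurIPS, 2011.

V. Blondel, V. Canterini. Undecidable problems for probabilistic automata of fixed dimension. Theory of Computing Systems, 2003.

F. Chen, H. Wang, C. Xiong, S. Mei, Y. Bai. Lower bounds for learning in revealing POMDPs. arXiv:2302.01333, 2023.

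T. Hira, V. Boone, U. Ayesta, I. M. Verloop. Learning in Markovian bandits with non-observable states and constrained decision epochs. arXiv:2606.27448, 2026.

H. Jaeger. Observable operator models for discrete stochastic time series. Neural Computation, 2000.

M. Jafarnia Jahromi, R. Jain, A. Nayyar. Online learning for unknown partially observable MDPs. AISTATS, 2022.

B. Jiang, B. Jiang, J. Li, T. Lin, X. Wang, C. Zhou. Online restless bandits with unobserved states. ICML, 2023.

A. Krishnamurthy, A. Agarwal, J. Langford. PAC reinforcement learning with rich observations. NeurIPS, 2016.

O. Madani, S. Hanks, A. Condon. On the undecidability of probabilistic planning and related stochastic optimization problems. Artificial Intelligence, 2003.

R. Ortner, D. Ryabko, P. Auer, R. Munos. Regret bounds for restless Markov bandits. ALT, 2012.

Y. Ouyang, M. Gagrani, A. Nayyar, R. Jain. Learning unknown Markov decision processes: A Thompson sampling approach. NeurIPS, 2017.

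A. Russo, A. M. Metelli, M. Restelli. Achieving Õ(√T) regret in average-reward POMDPs with known observation models. AISTATS, 2025.

D. Russo, B. Van Roy. Learning to optimize via posterior sampling. Mathematics of Operations Research, 2014.

D. Tang, D. Ye, R. Jain, A. Nayyar, P. Nuzzo. Posterior sampling-based online learning for episodic POMDPs. arXiv:2310.10107, 2023.

M. Vidyasagar. The complete realization problem for hidden Markov models: A survey and some new results. Mathematics of Control, Signals, and Systems, 2011.

X. Zhou, Y. Xiong, N. Chen, X. Gao. Regime switching bandits. NeurIPS, 2021.

## A Table of Notations

| Notation | Description |
|---|---|
| $h_t$, $\bar h_t$ | Record of arm 1 before round $t$, and its longest regular suffix |
| $\xi_0$, $\xi_\sigma$ | Biases under $\theta_0$ and $\theta_\sigma$ |
| $M$, $\ell$ | Number of secrets and length of the template |
| $\delta$, $\gamma$ | Bias of a correct query, and uniform bound on $\lvert\xi_\sigma-\xi_0\rvert$ |
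| $V_j(b)$ | Optimal $j$-round reward from a product belief $b$ |
| $\Delta_0$ | The span bound $N/\epsilon_1$ of Lemma 5 |

## B Proof of Theorem 1

Fix a large $k$, a horizon $2^k\le T<2^{k+1}$, and a learner. All implicit constants are independent of the learner.

### B.1 Reward accounting

For any arm from Proposition 1, define
$$G_t=\mathbb 1\{a_t=1\}\,\xi(h_t)-\eta\,\mathbb 1\{h_t\text{ ends in }+\}.$$
A pull succeeds with probability $(1+\xi)/2$, and our choice of $\mu$ gives
$$\frac{1+\xi}2-\mu=\mu\Big(\xi-\eta\,\frac{1+\xi}2\Big).$$
Each success before round $T$ contributes $-\eta$ to the next $G_t$. Hence
$$\mathbb E\sum_{t\le T}r_t=\mu T+\mu\,\mathbb E\sum_{t\le T}G_t-\mu\eta\,\mathbb P(h_{T+1}\text{ ends in }+).\tag{4}$$

Call a round a *violation* if it pulls after $-$ or skips after $+$. Let $X$ count the violations. Put $e_t=0$ if $h_t$ is regular, and $e_t=48\eta\,2^{-8|\bar h_t|}$ otherwise. By Lemma 2(a), $|\xi(h_t)-\xi(\bar h_t)|\le e_t$.

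If $h_t$ is not regular, then $\bar h_t$ begins with the symbol of the latest violation. Summing geometric series gives
$$\sum_te_t\le\frac{48}{255}\eta X\le\frac\eta5X,\qquad\sum_t\sqrt{e_t}=O(X).\tag{5}$$

Let $\mathcal P$ be the set of rounds in which arm 1 is pulled and $h_t$ is empty or ends in $\square$. We bound $G_t$ case by case.

- A skip after $+$ has $G_t=-\eta$.
- A pull after $-$ has $G_t\le\xi(-)+48\eta/256\le-\eta/2$, by Lemma 2(a).
- A pull after $+$ has $G_t\le e_t$, since $\xi(\bar h_t)=\eta$.
- A round in $\mathcal P$ has $G_t\le\xi(\bar h_t)+e_t$.
- Every other round has $G_t=0$.

Together with (5), this yields the pathwise inequality
$$\sum_tG_t\le-\frac\eta4X+\sum_{t\in\mathcal P}\xi(\bar h_t).\tag{6}$$

Now define
$$\Lambda=\frac\eta4X+\sum_{t\in\mathcal P}\mathrm{cost}(\bar h_t),\qquad U_\sigma=\#\{t\in\mathcal P:\bar h_t\text{ opens }\sigma\}.$$
Note that $\sum_\sigma U_\sigma\le T$. Since $J(\theta_0)\ge\mu$, equations (4) and (6) and Lemma 4 give
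$$\mathrm{Regret}(\theta_0)\ge\mu\,\mathbb E_0\Lambda,\qquad\mathbb E_\sigma\sum_tr_t\le\mu T+\mu\delta\,\mathbb E_\sigma U_\sigma .\tag{7}$$

### B.2 The oracle's gain

A policy that knows $\sigma$ first pulls until it sees a failure. It then repeats the following attempt, keeping the record regular:

1. Enter gap 6 and then the letters of $w_\sigma$, completing each run of successes.
2. If exactly $\ell_0$ successes occurred, enter gap 7 and complete that run as well.

The attempts are i.i.d. and have expected duration $O(\ell)$. Each makes a query with probability at least $1/(8\ell+10)$. We have $G_t=\delta$ at a query and $G_t=0$ in all other rounds. By (4) and the renewal-reward theorem, there is an absolute $c_0>0$ with
$$J(\theta_\sigma)\ge\mu+c_0\delta/\ell^2 .\tag{8}$$

### B.3 Information

Let $\mathrm{KL}_\sigma$ be the relative entropy of the interaction under $\theta_0$ with respect to that under $\theta_\sigma$. All biases are less than $1/2$ in absolute value, so the chain rule gives
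$$\mathrm{KL}_\sigma\le2\,\mathbb E_0\sum_{t:a_t=1}\big(\xi_\sigma(h_t)-\xi_0(h_t)\big)^2 .$$

A pull after $-$ is a violation and contributes at most $\gamma^2$ to the sum. For any other pull, Lemmas 2(a) and 4 give
$$|\xi_\sigma(h_t)-\xi_0(h_t)|\le|\xi_\sigma(\bar h_t)-\xi_0(\bar h_t)|+\min(\gamma,2e_t).$$
The first term on the right vanishes after $+$. For $t\in\mathcal P$, its square is at most $\delta^2\mathbb 1\{\bar h_t\text{ opens }\sigma\}+\gamma^2\mathrm{cost}(\bar h_t)$. The square of the second term is at most $\gamma^{3/2}\sqrt{2e_t}$. Using (5) and (3),
$$\frac1M\sum_\sigma\mathrm{KL}_\sigma=O\Big(\frac{\delta^2T}M+T^{-3/5}\,\mathbb E_0\Lambda\Big).\tag{9}$$

### B.4 The total regret

Put
$$R^\dagger=\delta T/\ell^2=\Theta\big(\sqrt{TM}\,\ell^{-5}\big)=\Theta\big(\sqrt T\,k^{s^2/6-10/3}\big).$$
If $\mathbb E_0\Lambda\ge R^\dagger$, then (7) gives regret at least $\mu R^\dagger$ under $\theta_0$.

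Otherwise (9) is $O(\ell^{-6})$. Pinsker's and Jensen's inequalities then give
$$\frac1M\sum_\sigma\mathbb E_\sigma U_\sigma\le\frac TM+O(T\ell^{-3})=O(T\ell^{-3}).$$
By (7) and (8), the regret averaged over $\sigma$ is at least $c_0R^\dagger-O(R^\dagger/\ell)$.

Let $Q_k$ put mass $1/2$ on $\theta_0$ and spread the rest uniformly over the $\theta_\sigma$. By Lemma 5 in Appendix D, regret in any model is at least $-\Delta_0$. In both cases, the regret under $Q_k$ is therefore $\Omega(R^\dagger)$.

Finally, let $Q$ mix the $Q_k$ over all sufficiently large $k$, with weights proportional to $k^{-2}$. At horizon $T$, use the component with $k=\lfloor\log_2T\rfloor$ and bound the others below by $-\Delta_0$. This gives
$$R_T=\Omega\big(\sqrt T(\ln T)^{s^2/6-16/3}\big),$$
which proves Theorem 1. ∎

For Remark 2, replace each atom of $Q_k$ by a product of shifted Dirichlet laws whose expected maximum entrywise deviation from that atom is at most $8^{-k}$. For $T<2^{k+1}$, coupling shows that the expected reward of any policy, and hence $V_T$, changes on average by $O(T^28^{-k})=O(1)$. By Lemma 5, the regret on that component changes by $O(1)$. The same proof applies.

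### B.5 Proof of Corollary 1

We use the following result (Blondel and Canterini, 2003). Given a rational probability row $\alpha$, rational stochastic matrices $W_1,W_2$, a zero-one column $f_0$ and a rational $t_0\in[0,1]$, it is undecidable whether some word has $\alpha W_wf_0>t_0$.

Apply Proposition 1 and Lemma 1 with $W_0=I$, $W_3=W_4=W_5=0$ and $f=f_0-t_0\mathbf 1$. If no such word exists, then (4) and (6) give $J=\mu$. If one exists, repeatedly entering and querying it gives $J>\mu$, as in Section B.2. ∎

## C Proof of Theorem 2

Let $t_k$ be the first round of episode $k$, and write $t\in k$ for the rounds of that episode. Let $q_t^\theta$ be the law of $r_t$ under $\theta$, given the history and $a_t$. Put $E_t(\theta)=\|q_t^\theta-q_t^{\theta^*}\|_1$.

### C.1 Reduction to prediction error

Telescope the finite-horizon Bellman equation of $\theta_k$ along episode $k$. By Lemma 5, the reward plus continuation value varies by at most $1+\Delta_0$ over the possible rewards. The initial value is at least the episode length times $J(\theta_k)$, minus $\Delta_0$. Also $\mathbb EJ(\theta_k)=\mathbb EJ(\theta^*)$, and there are at most $H$ episodes. Hence
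$$R_T\le H\Delta_0+(1+\Delta_0)\,\mathbb E\sum_k\sum_{t\in k}E_t(\theta_k).\tag{10}$$

### C.2 Error on past data

Let $\bar q_t$ be the posterior predictive law, and let $\mathcal L(\theta)=\prod_{t\le T}q_t^\theta(r_t)$. The likelihood $\mathcal L$ is a polynomial with nonnegative coefficients and degree at most $2NT$ in the entries of $\theta$.

Partition the models into $T^{O(1)}$ cells, within which corresponding entries have ratio at most $1+1/(NT)$. In each cell, $\mathcal L$ varies by a factor of at most $e^2$. Therefore
$$\sum_t\mathbb E\,\mathrm{KL}(q_t^{\theta^*}\|\bar q_t)=\mathbb E\ln\frac{\mathcal L(\theta^*)}{\int\mathcal L\,dQ}\le2+\mathbb E\ln\frac1{Q(\text{cell of }\theta^*)}=O(\ln T).$$
Jointly with the history before $t_k$, the parameters $\theta_k$ and $\theta^*$ have the same law. Pinsker's inequality and the triangle inequality through $\bar q_t$ thus give
$$\mathbb E\sum_{t<t_k}E_t(\theta_k)^2=O(\ln T).\tag{11}$$

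### C.3 Linearization

Let $L=\lceil\epsilon_1^{-1}\ln T\rceil$. Let $w_t$ list the observations and skips of arm $i=a_t$ in the last $\min(L,t-1)$ rounds. For a single-arm parameter $\vartheta$, let $p_\vartheta(w)$ be the likelihood of $w$ from the initial law $\nu^i$. Define
$$\tilde q_t^\theta(r)=p_{\theta^i}(w_tr)/p_{\theta^i}(w_t).$$

Conditioned on the observations in this window, the hidden chain is still Markov. Its kernels do not depend on the initial law and have the form
$$\frac{P(x,x')g(x')}{\sum_{x''}P(x,x'')g(x'')}\ \ge\ \epsilon_1\frac{g(x')}{\sum_{x''}g(x'')},$$
where $g$ is the likelihood of the remaining observations. Each kernel contracts total variation by a factor $1-\epsilon_1$. Thus $\|\tilde q_t^\theta-q_t^\theta\|_1\le2/T$. With $\tilde E_t(\theta)=\|\tilde q_t^\theta-\tilde q_t^{\theta^*}\|_2$, we obtain
$$E_t\le\sqrt K\,\tilde E_t+4/T,\qquad\tilde E_t\le E_t+4/T.\tag{12}$$

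Let $p=S(S+K)$. Partition the single-arm parameters into $O(L^p)$ cells, within which corresponding entries have ratio at most $1+1/L$. Choose a representative $\vartheta_c$ of each cell $c$. For $\vartheta\in c$, the ratio $p_\vartheta(w_t)/p_{\vartheta_c}(w_t)$ lies in $[e^{-2},e^2]$. Moreover,
$$\frac{p_\vartheta(w_tr)-\tilde q_t^{\theta^*}(r)\,p_\vartheta(w_t)}{p_{\vartheta_c}(w_t)}\tag{13}$$
is a polynomial in $\vartheta$ of degree at most $2L+1$. The absolute values of its coefficients sum to at most $2(S/\epsilon_2)^L=T^{O(1)}$.

Use one coordinate for each triple of an arm, a cell and a monomial of degree at most $2L+1$. There are $\mathsf d=O(L^{2p})$ coordinates. For each arm $i$, let the column $\phi(\theta)$ contain the monomials of $\theta^i$ in the block of its cell, and zeros in its other blocks. Then $\|\phi(\theta)\|_2^2\le\mathsf d$.

Let $y_{t,r}$ contain the coefficients of (13) in block $(a_t,c)$ for every $c$, and zeros elsewhere. Put $Y_t=\sum_ry_{t,r}y_{t,r}^\top$. Then $\operatorname{tr}Y_t\le T^{O(1)}$, and for every $\theta$,
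$$e^{-4}\tilde E_t(\theta)^2\le\phi(\theta)^\top Y_t\phi(\theta)\le e^4\tilde E_t(\theta)^2 .\tag{14}$$

### C.4 The total regret

Set $\Sigma_k=\mathsf d^{-1}I+\sum_{t<t_k}Y_t$ and $\omega_k=\operatorname{tr}\big(\Sigma_k^{-1}\sum_{t\in k}Y_t\big)$. Since $\det\Sigma_{k+1}\ge(1+\omega_k)\det\Sigma_k$, we have the deterministic bound
$$\sum_k\min(\omega_k,1)\le\Gamma,\qquad\Gamma=O(\mathsf d\ln T).$$

Also $\sum_{t\in k}Y_t\preceq\omega_k\Sigma_k$. By (14),
$$\sum_{t\in k}\tilde E_t(\theta_k)^2\le\omega_kZ_k,\qquad Z_k=e^4\Big(1+e^4\sum_{t<t_k}\tilde E_t(\theta_k)^2\Big).$$
Equations (11) and (12) give $\mathbb EZ_k=O(\ln T)$.

At most $\Gamma$ episodes have $\omega_k>1$, and each contributes at most $2H$ to the sum of the $\tilde E_t$. Applying Cauchy–Schwarz to the others,
$$\mathbb E\sum_k\sum_{t\in k}\tilde E_t(\theta_k)\le2H\Gamma+\Big(H\Gamma\sum_k\mathbb EZ_k\Big)^{1/2}=O\big(\sqrt T(\ln T)^{2p+1}\big).$$
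Substituting in (12) and (10) proves Theorem 2. ∎

## D Technical Results

*Proof of Lemma 1.* Pad with zero coordinates so that $d=\lfloor S/4\rfloor$. Let $\tilde A_y=\frac32A_y-\frac12A_{-y}$, so that $A_y=\frac34\tilde A_y+\frac14\tilde A_{-y}$.

For $\|u\|\le1$, write $(1,u)\tilde A_y=(c,x)$. Then $c=\frac12+yu\beta$ and $\|x\|\le2\lambda$, so $c-\|x\|\ge1/4$. Define weights on the $2d$ vectors $\pm e_i$ by
$$q_{u,y}(\pm e_i)=\max(\pm x_i,0)+\frac{c-\|x\|}{2d}\ \ge\ \frac1{8d}.$$
They satisfy $\sum_vq_{u,y}(v)(1,v)=(1,u)\tilde A_y$, and they sum to 1 over $(y,v)$.

Use the $4d$ pairs $(y,v)$ as states. Start in $(y,v)$ with probability $q_{0,y}(v)$, and move from $(y,v)$ to $(y',v')$ with probability $q_{v,y'}(v')$. By induction,
$$\mathbb E\big[\mathbb 1\{y_{1:t}=w\}(1,v_t)\big]=(1,0)\tilde A_w.$$
In state $(y,v)$, emit $y$ with probability $3/4$ and $-y$ otherwise. This replaces each $\tilde A_y$ by $A_y$, as required.

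Finally, split $S-4d\le3$ distinct states into two equally likely copies. Every transition probability is then at least $1/(16d)\ge1/(4S)$. The claims about the initial law and rationality follow from the formulas. ∎

*Proof of Lemma 2.* Let $F_y$ and $F_\square$ be the maps in (1). They send the unit ball into the ball of radius $3\lambda$. The identity
$$\big(F_y(u)-F_y(v)\big)(1+yu\beta)=(u-v)B_y-y\big((u-v)\beta\big)F_y(v)$$
shows that $F_y$ is $2\lambda$-Lipschitz on the unit ball. The map $F_\square$ is $\lambda$-Lipschitz. Hence $|\xi(h'h)-\xi(h)|\le\lambda\cdot3\lambda\,(2\lambda)^{|h|}$, which is (a).

For (b), mark the second arm with primes. The identity
$$\big(F_y(u)-F'_y(u)\big)(1+yu\beta)=u(B_y-B_y')+y\big(u(\beta'-\beta)\big)F'_y(u)$$
shows that corresponding maps differ by at most $2\gamma$ on the unit ball. The same bound holds for skips. The states therefore differ by at most $2\gamma/(1-2\lambda)\le3\gamma$, and the biases by at most $6\lambda\gamma\le\gamma$. ∎

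**Lemma 5.** *Under Assumption 1, for all product beliefs $b,b'$ and all $j$,*
$$|V_j(b)-V_j(b')|\le\Delta_0,\qquad|V_j(b)-jJ(\theta)|\le\Delta_0,\qquad\text{where }\Delta_0=N/\epsilon_1 .$$

*Proof.* Suppose the real arms start from $b'$, and let $\pi_t^i$ be the unconditional law of real arm $i$ at time $t$. Run a $b$-optimal policy on virtual arms, which start as private simulations from $b$.

After round $t$, each private arm independently switches, with probability $\epsilon_1$, to being the corresponding real arm forever. Otherwise it moves from its private state $x$ according to
$$\big(P^i(x,\cdot)-\epsilon_1\pi_{t+1}^i\big)/(1-\epsilon_1),$$
which is a probability vector by Assumption 1. Always pull the arm requested by the policy. If that arm is still private, feed the policy a simulated reward.

Before it switches, a virtual arm is independent of its real counterpart. So the virtual arms are independent chains with kernels $P^i$ and initial law $b$, and their expected reward is $V_j(b)$. Real and virtual rewards agree once all arms have switched. The expected number of earlier rounds is at most $N/\epsilon_1$. This proves the first bound by symmetry.

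Beliefs remain products under every policy. Dividing time into blocks of $j$ rounds therefore gives $\inf_bV_j(b)\le jJ(\theta)\le\sup_bV_j(b)$, and the second bound follows. ∎
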